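\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Blow-up and the critical solvent dose in the distributed control of a nonlocal ternary mixture: the 3D case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kundu and Muntean recently studied the distributed control of a nonlocal polymer--polymer--solvent mixture in two dimensions. We show that on a three-dimensional periodic box their control-to-state map need not be defined. For every admissible interaction kernel, inverse temperature $\beta>0$ and evaporation rate $\alpha\ge0$, there are smooth physical initial data and a continuous control for which the state blows up before the final time, and no weak solution exists. For bounded controls that only add solvent, we determine the order of the smallest total dose that can cause blow-up from physical data: it is comparable to $\beta^{-3/2}$ as $\beta\to\infty$. If the kernel has a nondegenerate maximum at the origin, then arbitrarily small constant feed rates cause blow-up from suitable data once $\beta$ is large.
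\end{abstract}

\section{Introduction}

The active layer of an organic solar cell forms while two polymers separate in an evaporating solvent. One continuum description of this process is the system derived by Marra and Mourragui \cite{MM} from the Blume--Capel model, completed by an evaporation term in \cite{LCM}. Kundu and Muntean \cite{KM} propose to steer it by an additive source $\theta$ subject to arbitrary box constraints. In two dimensions, they state {\em a priori} bounds, the existence of optimal controls and first-order optimality conditions. They also stress that the physically relevant setting, which they intend to approach with boundary controls, is three-dimensional. We ask how far their distributed problem can be carried in three dimensions.

Without control the dimension plays no role. By \cite[Theorem 1.1]{LCM}, the three concentrations stay nonnegative and the solution is global; see \cite{JM} for a bound-preserving discretization. An additive control, however, can make a concentration negative. We show that in three dimensions a very small violation can grow into a singularity, and we measure how small it can be. Call a bounded control $\theta\le0$ a {\em feed}, since it adds solvent, and call its space-time $L^1$ norm the {\em dose}. Our results are as follows.
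\begin{itemize}
\item A feed of dose at most $c(1+\beta)^{-3/2}$ produces a unique bounded state from any physical initial data, however concentrated the feed is (Theorem \ref{thm:safe}).
\item For every admissible kernel and all large $\beta$, some feed of dose at most $C\beta^{-3/2}$ causes blow-up from a fixed smooth physical datum (Theorem \ref{thm:pulse}). Hence the exponent $3/2$ is sharp.
\item If the size and sign of the control are unrestricted, blow-up can be produced at every $\beta>0$ (Theorem \ref{thm:all}).
\item Suppose that the kernel has a nondegenerate maximum at the origin, and let $0<\varepsilon\le1$. The constant feed $\theta\equiv-\varepsilon$ causes blow-up from suitable physical data if $\varepsilon\ge C\beta^{-3/5}$. Without evaporation, $\varepsilon\ge C\beta^{-3/2}$ suffices, which is again sharp (Theorem \ref{thm:const}).
\end{itemize}
In each of these examples there is no weak solution in the sense of \cite{KM} up to the final time.

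The mechanism is Bose--Einstein condensation. A negative polymer concentration is transported with a superlinear mobility, like the density in the Kaniadakis--Quarati equation $\partial_tf=\Delta f+\nabla\cdot(xf(1+f))$ \cite{KQ}. For that equation Toscani \cite{Toscani} proved blow-up in three dimensions by a moment argument, and our Lemma \ref{lem:virial} and Theorem \ref{thm:const} use localized versions of his idea. See \cite{Hopf} for the structure of the singularities and \cite{CCLR} for global solutions in the plane. Local or small-data existence results for scalar equations with more general, or nonlocal, fields can be found in \cite{BFZ,Chodron}. We know of no earlier blow-up result for the ternary system.

Three features separate our problem from the scalar one. The confining field is generated by the solution, and we must show that it survives until the singularity forms. The excess mass has to be created by the control. Finally, we have no comparison principle between solutions. Our main tool is the observation that the drift is built from the flux of the Leroux system, whose piecewise affine entropies we take from Fritz and T\'oth \cite[Section 3.3]{FT}. We combine them with an $L^{3/2}$ smallness argument of the kind used for chemotaxis in \cite{CPZ}.

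\subsection{Model equations}

Let $\Omega\subset\mathbb R^3$ be an open rectangular box centered at the origin. We impose periodic boundary conditions and identify $\Omega$ with a torus. Fix $T>0$ and put $S=(0,T)$. The state problem $(\mathcal P)$ of \cite{KM} is
\begin{align*}
\partial_tm&=\nabla\cdot[\nabla m-2\beta(\phi-m^2)(\nabla J*m)],\\
\partial_t\phi&=\nabla\cdot[\nabla\phi-2\beta m(1-\phi)(\nabla J*m)]+\alpha(1-\phi)+\theta
\end{align*}
in $S\times\Omega$, with $(m,\phi)(0)=(m_0,\phi_0)$. The polymer concentrations are $(\phi\pm m)/2$, and the solvent concentration is $1-\phi$. Given $\phi_d\in L^2(S\times\Omega)$, $\delta>0$ and real numbers $\theta_{min}\le\theta_{max}$, problem $(\mathcal{OP})$ is to minimize
\[
\mathcal J(\theta)=\frac12\int_{S\times\Omega}|\phi-\phi_d|^2+\frac\delta2\int_{S\times\Omega}|\theta|^2
\]
over $\mathcal U_{ad}=\{\theta\in L^2(S\times\Omega):\theta_{min}\le\theta\le\theta_{max}\}$.

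We work with $s:=1-\phi$ and $E:=2\beta\nabla J*m$, so that $(\mathcal P)$ becomes
\begin{align}
\partial_tm&=\Delta m+\nabla\cdot[(m^2+s-1)E],\label{eq:m}\\
\partial_ts&=\Delta s+\nabla\cdot[msE]-\alpha s-\theta.\label{eq:s}
\end{align}
This system is invariant under $(m,E)\mapsto(-m,-E)$.

\subsection{Organization of this work}

Section 2 shows that weak solutions are bounded and unique, and estimates how far a feed pushes them out of the physical region. Section 3 contains the lower bound on the critical dose, the three blow-up constructions and their consequences for $(\mathcal{OP})$. Section 4 lists what remains open.

\section{Preliminaries}

\subsection{Notations}

All function spaces on $\Omega$ consist of periodic functions. We write $\|\cdot\|_\gamma$ for the norm of $L^\gamma(\Omega)$, $\int$ for the integral over $\Omega$, $u_\pm=\max\{\pm u,0\}$ and $B_\ell=\{|x|<\ell\}$. ``Even'' means invariant under $x\mapsto-x$. On the time interval $(0,t)$ under consideration,
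\[
\mathcal W=\{u\in L^2(0,t;H^1(\Omega)):\partial_tu\in L^2(0,t;H^{-1}(\Omega))\}\subset C([0,t];L^2(\Omega)).
\]
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\Omega$ and $J$.

For $\overline{B_\ell}\subset\Omega$ we use the $C^2$ functions
\[
\psi_\ell(x)=\Big(1-\frac{|x|^2}{\ell^2}\Big)_+^4,\qquad
g_\ell(x)=-x\cdot\nabla\psi_\ell=\frac{8|x|^2}{\ell^2}\Big(1-\frac{|x|^2}{\ell^2}\Big)_+^3 .
\]
Note that $-\nabla\psi_\ell=g_\ell\,x/|x|^2$ and $|\Delta\psi_\ell|\le C\ell^{-2}(1-|x|^2/\ell^2)_+^2$. Since $|x|^{-2}$ is locally integrable in $\mathbb R^3$,
\begin{equation}\label{eq:3d}
\int_{B_\ell}\frac{\psi_\ell^2}{g_\ell}\le C\ell^3,\qquad
\int_{B_\ell}\frac{|\Delta\psi_\ell|^2}{g_\ell}\le\frac C\ell .
\end{equation}
Both integrals diverge in the plane, and our examples say nothing about the two-dimensional statements of \cite{KM}.

\subsection{Working assumptions}

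\begin{itemize}
\item[(A1)] $\beta>0$ and $\alpha\ge0$. The kernel $J\in C^2$ is even, nonnegative and compactly supported in the open box, with $\int J=1$.
\item[(A2)] The data are {\em physical}: $|m_0|\le\phi_0\le1$ a.e.
\item[(A3)] The control is a feed: $\theta\le0$ a.e.
\item[(A4)] The Hessian $D^2J(0)$ is negative definite.
\end{itemize}
Assumption (A1) is in force throughout, and the others only where stated. Initial data and controls are always bounded, and controls are extended by zero for $t>T$.

A feed does not preserve (A2). For instance, $m_0=\phi_0=1$ and a negative constant $\theta$ give $m\equiv1>\phi$ for $t>0$.

\subsection{Concept of solution and basic properties}

We use the notion of solution of \cite[Definition 1]{KM}.

\begin{definition}
A weak solution of $(\mathcal P)$ on $(0,t)$ is a pair $(m,\phi)\in\mathcal W^2$ that attains the initial data and satisfies \eqref{eq:m}--\eqref{eq:s}, at almost every time, when tested with any function in $H^1(\Omega)$.
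\end{definition}

\begin{proposition}\label{prop:local}
For bounded $m_0,\phi_0,\theta$ there is $T_*\in(0,\infty]$ with the following properties.
\begin{enumerate}
\item[(i)] A weak solution on $(0,t)$ exists if and only if $t<T_*$. It is unique and bounded. If $T_*<\infty$, it is unbounded on $(0,T_*)\times\Omega$.
\item[(ii)] Its supremum on $(0,t)\times\Omega$ is controlled by $\alpha$, $\beta$ and upper bounds for $t$, for the suprema of $|m_0|,|\phi_0|,|\theta|$, and for either one of
\[
\|m\|_{L^\infty(0,t;L^4)}+\|s\|_{L^\infty(0,t;L^2)},\qquad \|m\|_{\mathcal W}+\|\phi\|_{\mathcal W}.
\]
\item[(iii)] The set of controls with $T_*>T$ is open in $L^\infty(S\times\Omega)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the heat kernel estimate
\begin{equation}\label{eq:heat}
\|e^{t\Delta}\nabla\cdot F\|_{\gamma_2}\le Ct^{-\frac12-\frac32(\frac1{\gamma_1}-\frac1{\gamma_2})}\|F\|_{\gamma_1},\qquad1\le\gamma_1\le\gamma_2\le\infty.
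\end{equation}
The fluxes in \eqref{eq:m}--\eqref{eq:s} are locally Lipschitz maps on $L^\infty$. The contraction principle, applied to Duhamel's formula, therefore gives a unique maximal locally bounded solution on an interval $[0,T_*)$. It is unbounded if $T_*<\infty$, and it depends continuously on $\theta\in L^\infty$, which gives (iii). By linear theory it is a weak solution. Conversely, testing with Fourier modes shows that every weak solution satisfies Duhamel's formula. It remains to prove (ii) for an arbitrary weak solution. In doing so, we let constants depend on the quantities listed there.

Suppose that $m\in L^\infty(0,t;L^4)$ and that $m,s\in L^\infty(0,t;L^\gamma)$ for some $\gamma\in[2,16]$. Then both fluxes lie in $L^\infty(0,t;L^{\gamma_1})$ with $1/\gamma_1=1/4+1/\gamma$. Since $1/4+1/16<1/3$, estimate \eqref{eq:heat} lowers $1/\gamma$ by $1/16$. Eight such steps lead from $\gamma=2$ to $\gamma=\infty$.

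Finally, we bound $m$ in $L^\infty(0,t;L^4)$ by the $\mathcal W$ norms. These norms bound $\|m\|_2$, and hence $\|E\|_{C^1}$. Put $m_N=\min\{|m|,N\}$, $v=mm_N$ and $F(m)=mm_N^2$. Then $m_N^2\le F'(m)\le3m_N^2$, and the primitive $G$ of $F$ with $G(0)=0$ satisfies $v^2/4\le G(m)\le v^2$. Test \eqref{eq:m} with $F(m)$. We integrate the term $m^2F'(m)\nabla m\cdot E$ by parts and apply Young's inequality to the term $\phi F'(m)\nabla m\cdot E$. This yields
\begin{align*}
\frac d{dt}\int G(m)+c\|\nabla v\|_2^2&\le C\int|m|v^2+C\int\phi^2|v|\\
&\le C\|v\|_2^{1/2}\|v\|_{H^1}^{3/2}+C\|\phi\|_{H^1}^2\|v\|_2 .
\end{align*}
Young's and Gr\"onwall's inequalities bound $\sup_t\|v\|_2$ independently of $N$. Let $N\to\infty$.
\end{proof}

By uniqueness, even data and an even control produce an even solution. In that case $E(t,0)=0$.

We need Kato's inequality in the following form.

\begin{lemma}\label{lem:kato}
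Let $u\in\mathcal W$ solve $\partial_tu=\Delta u+\nabla\cdot(bu)+f$ with bounded $b$ and $f$. For $0\le\psi\in C^2(\Omega)$,
\[
\int u_+(t)\psi\le\int u_+(0)\psi+\int_0^t\!\!\int\big[u_+(\Delta\psi-b\cdot\nabla\psi)+\one_{\{u>0\}}f\psi\big].
\]
\end{lemma}

\begin{proof}
Test with $\psi\min\{u_+/\rho,1\}$, drop the dissipation and let $\rho\downarrow0$. The only other term containing $1/\rho$ is bounded by $\iint_{\{0<u<\rho\}}\psi|b||\nabla u|$, which tends to zero.
\end{proof}

Following \cite{FT}, put $w_\lambda=s+\lambda m-\lambda^2$ for $\lambda\in\mathbb R$. The identity
\begin{equation}\label{eq:flux}
ms+\lambda(m^2+s-1)=(m+\lambda)w_\lambda+\lambda^3-\lambda
\end{equation}
gives
\begin{equation}\label{eq:w}
\partial_tw_\lambda=\Delta w_\lambda+\nabla\cdot[(m+\lambda)w_\lambda E]+(\lambda^3-\lambda)\nabla\cdot E-\alpha s-\theta .
\end{equation}
The functions $w:=w_1=m-\phi$ and $z:=w_{-1}=-m-\phi$ are $-2$ times the polymer concentrations. Define
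\begin{gather*}
\eta=w_+-z_+,\qquad Q=(m+1)w_+-(m-1)z_+,\\
\mu(t)=\|w_+(0)\|_1+\|z_+(0)\|_1+2\int_0^t\|\theta\|_1 .
\end{gather*}
Under (A2), $\mu(t)$ is twice the dose delivered up to time $t$.

\begin{lemma}\label{lem:basic}
Assume (A3) and $s(0)\ge0$, and let $t<T_*$. Then $s\ge0$, $\|s(t)\|_1\le\|s(0)\|_1+\mu(t)$, and
\begin{gather}
\|w_+(t)\|_1+\|z_+(t)\|_1\le\mu(t),\qquad \|E(t)\|_{C^1}\le C\beta(1+\mu(t)),\label{eq:L1}\\
|m|\le1+w_++z_+,\qquad Q\ge|\eta|+\tfrac12\eta^2,\qquad -1\le m^2+s-1\le Q.\label{eq:Q}
\end{gather}
Moreover, for $\psi\in C^2(\Omega)$ with $0\le\psi\le1$,
\begin{equation}\label{eq:eta}
\int(\eta(t)-\eta(0))\psi\ge\int_0^t\!\!\int\big[\eta\Delta\psi-QE\cdot\nabla\psi+|\theta|\one_{\{z\le0\}}\psi\big]-\nu(t),
\end{equation}
where $\nu(t)\le\mu(t)$. If $w(0)=0$, then also $\nu(t)\le\alpha\int_0^t\|s\|_1$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:kato} with $u=-s$ and $\psi=1$ gives $s\ge0$, and integrating \eqref{eq:s} bounds $\|s\|_1$. Since $s\ge0$, we have $m-1\le w$ and $-m-1\le z$, which is the first claim in \eqref{eq:Q}. For $\lambda=\pm1$ the source in \eqref{eq:w} is at most $|\theta|$. Lemma \ref{lem:kato} and the bound $\|E\|_{C^1}\le C\beta\|m\|_1$ now give \eqref{eq:L1}.

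For the rest of \eqref{eq:Q} we may assume by symmetry that $m\ge0$, so that $w=z+2m\ge z$. If $z>0$, then $\eta=2m$ and
\[
Q=2(m^2+s-1)=2m^2+w+z\ge2m^2+2m.
\]
If $z\le0$, then $0\le\eta=w_+\le2m$ and $Q=(m+1)\eta$, while $m^2+s-1=(m+1)w-ms\le Q$. The claims follow in both cases.

Apply Lemma \ref{lem:kato} to $w$ with test function $1-\psi$ and to $z$ with test function $\psi$. Adding the results gives \eqref{eq:eta} with
\[
\nu(t)=\|w_+(0)\|_1+\int_0^t\|\theta\|_1-\|w_+(t)\|_1 .
\]
If $w(0)=0$, then $\|w_+(t)\|_1\ge\int w(t)=\int_0^t(\|\theta\|_1-\alpha\|s\|_1)$, which proves the last claim.
\end{proof}

\section{The critical dose}

\subsection{Existence of states for small doses}

\begin{theorem}\label{thm:safe}
There is $c_0>0$, depending only on $\Omega$ and $J$, such that (A1)--(A3) and
\[
\|\theta\|_{L^1(S\times\Omega)}\le c_0(1+\beta)^{-3/2}
\]
imply that $(\mathcal P)$ has a unique weak solution on $S$. It is bounded in terms of $\Omega,J,\alpha,\beta,T$ and an upper bound for $|\theta|$.
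\end{theorem}

\begin{proof}
In this proof $\mu$ denotes the number $2c_0(1+\beta)^{-3/2}$, which bounds $\mu(t)$. We take $c_0$ so small that $\mu\le\min\{1,|\Omega|/2\}$ and $\beta\mu^{2/3}\le(2c_0)^{2/3}\le1$. By \eqref{eq:L1}, $|\nabla\cdot E|\le C\beta$.

{\em Step 1: An entropy identity.} Since $s\ge0$, the Riemann invariants
\[
p=\tfrac12\big(\sqrt{m^2+4s}+m\big),\qquad q=\tfrac12\big(\sqrt{m^2+4s}-m\big)
\]
are nonnegative. They satisfy $m=p-q$, $s=pq$ and $w_\lambda=(p-\lambda)(q+\lambda)$. For a continuous function $\omega\ge0$ that vanishes on $[0,2]$, put
\[
H=\int_0^pw_\lambda\,\omega(\lambda)\,d\lambda,\quad
A(p)=\int_0^p\omega(\lambda)\,d\lambda,\quad
B(p)=\int_0^p(\lambda^3-\lambda)\omega(\lambda)\,d\lambda .
\]
Because $w_p=0$, the function $H(m,s)$ is $C^2$ on $\{s\ge0\}$, with $\partial_sH=A(p)$ and $\partial_mH=\int_0^p\lambda\omega(\lambda)\,d\lambda$. Where $p>0$, differentiating $w_p=0$ gives $\nabla s+p\nabla m=(p+q)\nabla p$, and \eqref{eq:flux} gives $ms+p(m^2+s-1)=p^3-p$. Testing \eqref{eq:m} with $\partial_mH$ and \eqref{eq:s} with $\partial_sH$, we obtain
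\begin{equation}\label{eq:entropy}
\begin{split}
\frac d{dt}\int H+\int\omega(p)(p+q)|\nabla p|^2&=\int B(p)\nabla\cdot E+\int A(p)(|\theta|-\alpha s)\\
&\le C\beta\int B(p)+\int A(p)|\theta| .
\end{split}
\end{equation}
On $\{p>2\}$ we have $w=(p-1)(q+1)\ge\max\{1,pq/2\}$. Hence
\begin{equation}\label{eq:level}
|\{p>2\}|\le\mu,\qquad\int_{\{p>2\}}pq\le2\mu .
\end{equation}
In particular, $\|f\|_6\le C\|\nabla f\|_2$ for every $f\in H^1(\Omega)$ that vanishes on $\{p\le2\}$.

{\em Step 2: The $L^{3/2}$ estimate.} Take $\omega(\lambda)=(\lambda-2)_+\lambda^{-5/2}$. For this weight $A$ is bounded, so the control enters \eqref{eq:entropy} only through its dose. Put $v=(p^{3/4}-3^{3/4})_+$ and $\mathcal H=\int H$. The dissipation in \eqref{eq:entropy} is at least $c\|\nabla v\|_2^2$, and
\[
B(p)\le C(v^{10/3}+\one_{\{p>2\}}),\qquad
cp^{3/2}\one_{\{p>3\}}\le H\le C(pq+p^{3/2})\one_{\{p>2\}}.
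\]
The lower bound comes from $H\ge p^{-3/2}\int_2^p(p-\lambda)(\lambda-2)\,d\lambda$ for $p>2$. H\"older's inequality and \eqref{eq:level} give
\[
\int v^{10/3}\le\|v\|_2^{4/3}\|v\|_6^2\le C\mathcal H^{2/3}\|v\|_6^2,\qquad
\mathcal H\le C\big(\mu+\mu^{2/3}\|v\|_6^2\big).
\]
Thus \eqref{eq:entropy} becomes
\[
\mathcal H'+(c-C\beta\mathcal H^{2/3})\|v\|_6^2\le C\beta\mu+C\|\theta(t)\|_1 .
\]
As long as the bracket is at least $c/2$, it follows that
\[
\mathcal H'+c\mu^{-2/3}\mathcal H\le C\mu^{1/3}+C\|\theta(t)\|_1 .
\]
By (A2), $p(0)\le1$ and $\mathcal H(0)=0$. Therefore $\mathcal H\le C\mu$, and $\beta\mathcal H^{2/3}\le Cc_0^{2/3}$. For small $c_0$, continuity shows that these bounds hold on all of $[0,T_*)$. In particular, $h:=(p-3)_+$ satisfies $\beta\|h\|_{3/2}\le Cc_0^{2/3}$.

{\em Step 3: The $L^4$ estimate.} Now take $\omega(\lambda)=(\lambda-3)_+$. Then $H\ge h^4/12$, $A(p)=h^2/2$ and $B(p)\le C(h^5+h^2)$. The dissipation is at least $\frac14\|\nabla(h^2)\|_2^2$. Since
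\[
\beta\int h^5\le\beta\|h\|_{3/2}\|h^2\|_6^2\le Cc_0^{2/3}\|\nabla(h^2)\|_2^2,
\]
this term is absorbed if $c_0$ is small. We are left with
\[
\frac d{dt}\int H\le C\big(\beta+\|\theta\|_{L^\infty(S\times\Omega)}\big)\Big(1+\int H\Big).
\]
So $\|p\|_4$ is bounded on bounded time intervals. By the symmetry $m\mapsto-m$, so is $\|q\|_4$. This bounds $\|m\|_4$ and $\|s\|_2$, and Proposition \ref{prop:local} completes the proof.
\end{proof}

\subsection{A criterion for blow-up}

We first construct, for any kernel, a profile whose field confines the excess $\eta$. For $k$ in the dual lattice of the torus, let $\hat J(k)=\int J(x)\cos(k\cdot x)$. There are linearly independent $k_1,k_2,k_3$ with $\hat J(k_j)\ne0$. Otherwise $J$ would be constant along all lines in some direction. Every line through $\Omega$ meets $\partial\Omega$, where $J=0$, so $J$ would vanish identically. Define
\[
m_*=-\frac13\sum_{j=1}^3\sgn\hat J(k_j)\cos(k_j\cdot x),\qquad
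U=J*m_*=-\frac13\sum_{j=1}^3|\hat J(k_j)|\cos(k_j\cdot x).
\]
The datum $(m_*,1)$ is smooth, even and physical, and $|U|\le1$. Since $D^2U(0)$ is positive definite, we can fix $\kappa,r>0$ such that $\overline{B_r}\subset\Omega$ and $D^2U\ge\kappa\,\mathrm{Id}$ on $B_r$.

The next lemma shows that this well persists. It requires no pointwise bound on the state.

\begin{lemma}\label{lem:trap}
There is $\sigma\in(0,1)$, depending only on $\Omega$ and $J$, with the following property. Let the data and the control be even. Assume (A3), $s(0)\ge0$, $\|m_0-m_*\|_1\le\sigma$ and $\sup_t\mu(t)\le\sigma$. Then
\begin{equation}\label{eq:trap}
E(t,x)\cdot x\ge\kappa\beta|x|^2\qquad\text{for }x\in B_r,\quad t<\min\Big\{T_*,\frac\sigma{1+\beta}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the finite set of numbers $\frac13\sum_j\pm|\hat J(k_j)|$. Using $1-|\cos|\le\sin^2$ and the independence of the $k_j$, we find
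\[
\dist(U,\mathcal C)\le C\sum_j\sin^2(k_j\cdot x)\le C_*|\nabla U|^2 .
\]
If $x$ is uniformly distributed on $\Omega$, the three angles $k_j\cdot x$ are independent and uniform modulo $2\pi$. The law of $U$ is thus a convolution of three arcsine densities. Each belongs to $L^{3/2}(\mathbb R)$, so by Young's inequality $U$ has a bounded density.

Let $0<\rho\le\min\{1,\kappa/2\}$ and $d=4C_*\rho^2$. For $i=1,2$ choose a smooth function $\chi_i:\mathbb R\to[0,1]$ that vanishes where $\dist(\cdot,\mathcal C)\le id$ and equals $1$ where $\dist(\cdot,\mathcal C)\ge(i+1)d$. Then $\chi_1=1$ on the support of $\chi_2$, and
\[
|\nabla U|\ge2\rho\ \text{ where }\chi_1(U)>0,\qquad|\{\chi_2(U)\ne1\}|\le C\rho^2 .
\]
The function
\[
N(t)=\|\nabla J*(m(t)-m_*)\|_\infty+\|D^2J*(m(t)-m_*)\|_\infty
\]
is continuous, with $N(0)\le C\sigma$. Suppose that $N\le\rho$ on $[0,t]$, with $t$ as in \eqref{eq:trap}.

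We first bound the flux away from the critical levels of $U$. The function $\psi=\frac12\int_U^1\chi_1$ takes values in $[0,1]$, and
\[
-E\cdot\nabla\psi=\beta\chi_1(U)\nabla U\cdot(\nabla J*m)\ge2\beta\rho^2\chi_1(U).
\]
From \eqref{eq:eta} and \eqref{eq:L1} we deduce
\begin{equation}\label{eq:outer}
\beta\int_0^t\!\!\int Q\chi_1(U)\le C_\rho\sigma ,
\end{equation}
where $C_\rho$ depends only on $\rho$, $\Omega$ and $J$.

Let $\Phi$ be any translate of a first or second derivative of $J$. Mollify it to a function $\tilde\Phi$ with $\|\Phi-\tilde\Phi\|_\infty\le\rho^2$ and $\|\tilde\Phi\|_{C^2}\le C_\rho$, and put $\zeta=\chi_2(U)\tilde\Phi$. Then $\|\Phi-\zeta\|_1\le C\rho^2$ and $\|\Phi-\zeta\|_\infty\le C$. By \eqref{eq:L1} and \eqref{eq:Q},
\[
\Big|\int(m(t)-m_0)(\Phi-\zeta)\Big|\le C\rho^2+C\sigma .
\]
On the other hand, \eqref{eq:m}, \eqref{eq:Q}, \eqref{eq:outer} and $(1+\beta)t\le\sigma$ give
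\[
\Big|\int(m(t)-m_0)\zeta\Big|\le\int_0^t\!\!\int\big[|m||\Delta\zeta|+(1+Q)|E||\nabla\zeta|\big]\le C_\rho\sigma .
\]
Hence $N(t)\le C\rho^2+C_\rho\sigma$. Choose first $\rho$ and then $\sigma$ so that this bound and $N(0)$ are at most $\rho/2$. By continuity, $N\le\rho$ on the whole interval. Thus $D^2(J*m)\ge\frac\kappa2\mathrm{Id}$ on $B_r$. Together with $E(t,0)=0$, this proves \eqref{eq:trap}.
\end{proof}

\begin{lemma}\label{lem:virial}
Under the hypotheses of Lemma \ref{lem:trap}, let $0<\ell\le r$ and put
\[
Y(t)=\ell^{-3}\int m\psi_\ell,\qquad Z(t)=\ell^{-3}\int sg_\ell\ge0.
\]
For almost every $t$ as in \eqref{eq:trap},
\begin{equation}\label{eq:riccati}
Y'\ge c\beta(Y^2+Z)-C\beta(1+\beta^{-2}\ell^{-4}).
\end{equation}
Consequently, there is $C_1$, depending only on $\Omega$ and $J$, such that if for some $t_1\in[0,T_*)$
\begin{equation}\label{eq:criterion}
Y(t_1)\ge C_1\Big(1+\frac1{\beta\ell^2}\Big)\qquad\text{and}\qquad t_2:=t_1+\frac{C_1}{\beta Y(t_1)}<\frac\sigma{1+\beta},
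\end{equation}
then $T_*\le t_2$.
\end{lemma}

\begin{proof}
By \eqref{eq:trap} and \eqref{eq:L1}, $\kappa\beta g_\ell\le-E\cdot\nabla\psi_\ell\le C\beta g_\ell$. Testing \eqref{eq:m} with $\psi_\ell$ gives
\[
\ell^3Y'\ge\int m\Delta\psi_\ell+\kappa\beta\int(m^2+s)g_\ell-C\beta\ell^3 .
\]
By \eqref{eq:3d},
\[
\int m\Delta\psi_\ell\ge-\frac{\kappa\beta}2\int m^2g_\ell-\frac C{\beta\ell},\qquad\ell^3Y^2\le C\int m^2g_\ell .
\]
This proves \eqref{eq:riccati}. For large $C_1$, condition \eqref{eq:criterion} implies $Y'\ge\beta Y^2/C_1$ from time $t_1$ on. Then $Y$ cannot remain finite up to time $t_2$.
\end{proof}

\subsection{Blow-up under localized controls}

\begin{theorem}\label{thm:pulse}
Assume (A1), and let $(m_0,\phi_0)=(m_*,1)$. There is $C_0$, depending only on $\Omega$ and $J$, such that for every $\beta\ge\max\{C_0,\alpha,1/T\}$ there is a bounded control $\theta\le0$ with
\[
\|\theta\|_{L^1(S\times\Omega)}\le C_0\beta^{-3/2},\qquad\|\theta\|_{L^2(S\times\Omega)}\le C_0\beta^{-1/4}
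\]
and $T_*<1/\beta$. In particular, $(\mathcal P)$ has no weak solution on $S$.
\end{theorem}

\begin{proof}
We choose a small $\tau\in(0,1)$ and then a large $K\ge1$, both depending only on $\Omega$ and $J$. Put
\[
\ell=\beta^{-1/2},\qquad t_1=\frac\tau{\beta K},\qquad\theta=-\frac{K^2}{t_1}\one_{(0,t_1)\times B_\ell}.
\]
The dose is $\frac{4\pi}3K^2\beta^{-3/2}$ and the amplitude is $\beta K^3/\tau$. For large $C_0$ the norm bounds therefore hold, $\beta\ge1$, $\ell\le r$, and Lemma \ref{lem:trap} applies. We may assume that $T_*>t_1$.

We first bound the state during the pulse. Let $\lambda(t)=K(1+4t/t_1)^{1/2}$, so that $\lambda\lambda'=2K^2/t_1$, and let $u=w_{\lambda(t)}$. Then $u(0)\le0$, and $u$ solves \eqref{eq:w} with the additional source $\lambda'(m-2\lambda)$. Since $m-2\lambda=(u-s)/\lambda-\lambda$ and $s\ge0$, the total source is at most
\[
C\beta K^3+\frac{K^2}{t_1}-\lambda\lambda'+\frac{\lambda'}\lambda u=(C\tau-1)\frac{K^2}{t_1}+\frac{\lambda'}\lambda u\le\frac{\lambda'}\lambda u
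\]
for small $\tau$. Lemma \ref{lem:kato} and Gr\"onwall's inequality give $u\le0$. By symmetry, $s+\lambda|m|\le\lambda^2$. Thus $|m|\le3K$ and $s\le5K^2$ on $[0,t_1]$.

Next, test \eqref{eq:s} with $g_\ell$. Since $|\Delta g_\ell|+|E\cdot\nabla g_\ell|+\alpha g_\ell\le C\beta$, we have on $(0,t_1)$
\[
Z'\ge c\frac{K^2}{t_1}-C\beta K^3=(c-C\tau)\frac{K^2}{t_1}.
\]
We now fix $\tau$, independently of $K$, so that also $Z(t)\ge cK^2t/t_1$.

For large $K$ we have $t_1<\sigma/(2\beta)\le\sigma/(1+\beta)$. Integrating \eqref{eq:riccati} and using $\beta\ell^2=1$, we find
\[
Y(t_1)\ge-C+c\beta K^2t_1-C\beta t_1\ge c\tau K-C .
\]
So \eqref{eq:criterion} holds if $K$ is large enough, and $T_*<\sigma/(1+\beta)<1/\beta$.
\end{proof}

Let $\mathcal D(\beta)$ be the infimum of the doses of all feeds for which, with some physical data, $(\mathcal P)$ has no weak solution on $S$. Theorems \ref{thm:safe} and \ref{thm:pulse} give
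\[
c\beta^{-3/2}\le\mathcal D(\beta)\le C\beta^{-3/2}\qquad\text{for }\beta\ge\max\{C_0,\alpha,1/T\},
\]
with $c$ and $C$ independent of $\alpha$ and $T$. The next result shows that a high temperature does not remove the obstruction.

\begin{theorem}\label{thm:all}
Assume (A1), with arbitrary $\beta>0$, $\alpha\ge0$ and $T>0$, and let $(m_0,\phi_0)=(m_*,1)$. There is a continuous, compactly supported control $\theta$ on $S\times\Omega$, not required to have a sign, with $T_*<T$. Its spatial support can be placed in any given ball around the origin.
\end{theorem}

\begin{proof}
We steer the system to a solvent-free state that satisfies \eqref{eq:criterion}, and then switch the control off.

{\em Step 1: The intermediate state.} For small $\ell\le r$, consider the bounded operator
\[
\mathcal Af=2\beta\nabla\cdot(\psi_\ell\nabla J*f)
\]
on $C^1(\Omega)$. It preserves evenness. For even $f$ we have $|\nabla J*f|\le C|x|\|f\|_1$, and so $\|\mathcal Af\|_1\le C\beta\ell^3\|f\|_1$. Let $L=\ell^{-5/2}$ and $\bar m=e^{L\mathcal A}m_*$. For $\beta\ell^{1/2}\le1$, the exponential series gives
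\[
\|\bar m-m_*\|_1\le C\beta\ell^{1/2},\qquad\|\bar m-m_*-L\mathcal Am_*\|_1\le C\beta^2\ell .
\]
Also $\int\psi_\ell\mathcal Am_*=-2\beta\int\psi_\ell\nabla U\cdot\nabla\psi_\ell\ge c\beta\ell^3$. Hence
\[
\bar Y:=\ell^{-3}\int\bar m\psi_\ell\ge c\beta\ell^{-5/2}-C\beta^2\ell^{-2}-C .
\]
Fix $\ell$ so small that
\begin{equation}\label{eq:target}
\|\bar m-m_*\|_1<\sigma,\quad\bar Y>C_1\Big(1+\frac1{\beta\ell^2}\Big),\quad\frac{C_1}{\beta\bar Y}<\min\Big\{\frac\sigma{1+\beta},\frac T2\Big\}.
\end{equation}

{\em Step 2: Steering.} Take $0\le b\in C_c^\infty(0,1)$ with $\int_0^1b=L$. For small $t_1<T/2$, prescribe
\[
s(t,x)=t_1^{-1}b(t/t_1)\psi_\ell(x)\qquad\text{on }[0,t_1].
\]
In the time variable $\tau=t/t_1$, equation \eqref{eq:m} reads
\[
m(\tau)=e^{t_1\tau\Delta}m_*+\int_0^\tau e^{t_1(\tau-\tau')\Delta}\big\{b\,\mathcal Am+t_1\nabla\cdot[(m^2-1)E]\big\}(\tau')\,d\tau' .
\]
This equation has a unique local solution in $C^1(\Omega)$, which is even and continues as long as its $C^1$ norm is bounded. On bounded sets, the last term contributes $O(t_1^{1/2})$ in $C^1$, by \eqref{eq:heat}. The heat semigroup is contractive and strongly continuous on $C^1(\Omega)$. Therefore
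\[
m^0(\tau)=\exp\Big(\Big(\int_0^\tau b\Big)\mathcal A\Big)m_*
\]
solves the equation without its last term, up to an error that is $o(1)$ uniformly on $[0,1]$ as $t_1\to0$. Apply Gr\"onwall's inequality while $\|m-m^0\|_{C^1}\le1$. It shows that, for small $t_1$, the solution exists up to $\tau=1$, and that its final value tends to $\bar m$ in $C^1$. Fix $t_1$ so that this final value also satisfies \eqref{eq:target}.

Define $\theta=-\partial_ts+\Delta s+\nabla\cdot(msE)-\alpha s$ on $(0,t_1)$, and $\theta=0$ afterwards. This control is continuous, with compact support in $(0,t_1)\times\overline{B_\ell}$. By Proposition \ref{prop:local}, the pair just constructed is its state on $(0,t_1)$.

{\em Step 3: Free evolution.} Restart at time $t_1$. There $s=0$, so for the restarted problem
\[
\mu=\|(|m(t_1)|-1)_+\|_1\le\|m(t_1)-m_*\|_1<\sigma .
\]
By \eqref{eq:target}, Lemma \ref{lem:virial} applies at the initial time. It gives $T_*<t_1+T/2<T$.
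\end{proof}

\subsection{Blow-up under constant controls}

The preceding controls have large amplitude. We now show that a slow, uniform feed suffices. Here a solvent droplet provides the well, and the excess collects in it over time.

\begin{theorem}\label{thm:const}
Assume (A1) and (A4). There is $C_2=C_2(\Omega,J,\alpha,T)$ with the following property. For each $\varepsilon\in(0,1]$ there are smooth even physical data, independent of $\beta$, such that if
\[
\varepsilon\ge C_2\beta^{-3/2}\quad(\text{case }\alpha=0),\qquad\varepsilon\ge C_2\beta^{-3/5}\quad(\text{case }\alpha>0),
\]
then $T_*<T$ for every even control with $-2\varepsilon\le\theta\le-\varepsilon$ on $S\times\Omega$. This applies in particular to $\theta\equiv-\varepsilon$.
\end{theorem}

\begin{proof}
In this proof, $\kappa$ and $r$ are chosen so that $\overline{B_{2r}}\subset\Omega$ and $-D^2J\ge2\kappa\,\mathrm{Id}$ on $B_{2r}$. We write $\psi=\psi_r$ and $g=g_r$. Fix a radial $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and integral $1$. For $0<M\le M_0$, where $M_0\le1$ is small, take
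\[
m_0=\phi_0=1-\chi(x/M^{1/3}).
\]
Then $w(0)=0$, $z(0)\le0$ and $\|s(0)\|_1=M$. We show that $T_*<T$ whenever
\begin{equation}\label{eq:range}
K\big(\alpha M+(\beta M)^{-3/2}\big)\le\varepsilon\le K^{-1}\beta M^{8/3},
\end{equation}
where $K=K(\Omega,J,T)$ is large.

{\em Step 1: The well.} Put $n=1-m$, $R(t)=\int n(1-\psi)$ and $a=2\kappa\beta M$. We have $\int n=M$, $\|n_-\|_1\le\mu$ and $R(0)\le CM^{5/3}$. Splitting $n=\psi n_++(1-\psi)n_+-n_-$, we find on $B_r$
\[
D^2(J*m)=-D^2J*n\ge\big[2\kappa(M-R)-C(R+2\mu)\big]\mathrm{Id}.
\]
Since the solution is even, there is $\sigma_1\in(0,1)$, depending only on $\Omega$ and $J$, such that
\begin{equation}\label{eq:well}
R\le\sigma_1M\ \text{ and }\ \mu\le\sigma_1M/8\quad\Longrightarrow\quad E\cdot x\ge a|x|^2\ \text{ on }B_r .
\end{equation}

Let $t_2=C_3(\beta M)^{-3/5}\varepsilon^{-2/5}$. The constant $C_3=C_3(\Omega,J)$ will be fixed in Step 4, independently of $K$. By \eqref{eq:range},
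\[
t_2\le C_3K^{-2/5},\qquad\mu(t_2)\le4|\Omega|\varepsilon t_2\le4|\Omega|C_3K^{-3/5}M,\qquad\beta M\ge K^{4/5}.
\]
For large $K$ we thus have $t_2<T$, $\mu(t_2)\le\sigma_1M/8$ and $a\ge1$. Suppose, for a contradiction, that $T_*>t_2$. Let $[0,t_3]$ be the largest initial subinterval of $[0,t_2]$ on which $R\le\sigma_1M$.

{\em Step 2: Growth of the excess.} On $[0,t_3]$ put $X=\int\eta\psi$ and $I=-\int QE\cdot\nabla\psi$. By \eqref{eq:Q} and \eqref{eq:well},
\begin{equation}\label{eq:I}
I\ge a\int g\big(|\eta|+\tfrac12\eta^2\big).
\end{equation}
We estimate the other terms in \eqref{eq:eta}. Both $\|s\|_1$ and $\|n\|_1$ are at most $2M$, and $z=s+n-2$. Hence $|\{z>0\}|\le2M$. For small $M_0$ this gives
\[
\int|\theta|\one_{\{z\le0\}}\psi\ge\varepsilon\Big(\int\psi-2M\Big)\ge c\varepsilon .
\]
Also $\nu(t)\le2\alpha Mt$, because $w(0)=0$.

For the diffusion term, let $D=\{x\in B_r:|\Delta\psi|>ag/2\}$. Outside $D$ we have $|\eta\Delta\psi|\le ag|\eta|/2$. On $D$ we have $|x|^2(r-|x|)\le C/a$ and
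\[
|\eta\Delta\psi|\le\frac{ag\eta^2}4+\frac{|\Delta\psi|^2}{ag}\le\frac{ag\eta^2}4+\frac C{a|x|^2}.
\]
The set $D$ lies in the union of a ball of radius $Ca^{-1/2}$ and a shell in $\{|x|\ge r/2\}$ of width $C/a$. So $\int_D|x|^{-2}\le Ca^{-1/2}$, and
\[
\int|\eta\Delta\psi|\le I/2+Ca^{-3/2}.
\]
For large $K$, the first inequality in \eqref{eq:range} absorbs the losses $2\alpha M$ and $Ca^{-3/2}$. Thus \eqref{eq:eta} yields
\begin{equation}\label{eq:X}
X(t)\ge F(t):=\int_0^t\big(\tfrac12I+c\varepsilon\big)\qquad\text{on }[0,t_3].
\end{equation}

{\em Step 3: The well persists.} Since $X\le\mu$, inequality \eqref{eq:X} gives $\int_0^tI\le2\mu(t)$. By \eqref{eq:m} and \eqref{eq:Q},
\[
R'=\frac d{dt}\int m\psi=-\int n\Delta\psi-\int(m^2+s-1)E\cdot\nabla\psi\le CM+I .
\]
Hence $R(t_3)\le CM^{5/3}+CMt_2+\sigma_1M/4<\sigma_1M$ for small $M_0$ and large $K$. It follows that $t_3=t_2$.

{\em Step 4: Blow-up.} For any $\rho>0$ we have $\psi\le C\rho^{-2}g$ outside $B_\rho$, and $\int_{B_\rho\cap B_r}\psi^2/g\le C\rho$. By \eqref{eq:I} and the Cauchy--Schwarz inequality,
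\[
X\le C\rho^{-2}I/a+C(\rho I/a)^{1/2}.
\]
Optimizing in $\rho$ gives $X\le C(I/a)^{3/5}$. With \eqref{eq:X} we obtain
\[
F'\ge c(aF^{5/3}+\varepsilon)\qquad\text{a.e. on }(0,t_2).
\]
Therefore
\[
t_2\le C\int_0^\infty\frac{d\xi}{a\xi^{5/3}+\varepsilon}\le C(\beta M)^{-3/5}\varepsilon^{-2/5}.
\]
Choosing $C_3$ larger than the last constant gives the contradiction. So $T_*\le t_2<T$.

{\em Step 5: Choice of $M$.} If $\alpha=0$, take $M=M_0$. Then $C_2\beta^{-3/2}\le\varepsilon\le1$ implies \eqref{eq:range} for large $C_2$. If $\alpha>0$, take $M=\varepsilon\min\{M_0,1/(2K\alpha)\}$. Then both inequalities in \eqref{eq:range} hold once $\beta\varepsilon^{5/3}$ exceeds a constant depending on $\Omega,J,\alpha,T$.
\end{proof}

\subsection{Consequences for the optimal control problem}

\begin{corollary}\label{cor}
Assume (A1), and let $\theta_{min}=-\varepsilon<0$ and $\theta_{max}=0$.
\begin{enumerate}
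\item[(i)] If (A2) holds and $\varepsilon T|\Omega|\le c_0(1+\beta)^{-3/2}$, then the control-to-state map is defined on all of $\mathcal U_{ad}$, its range is bounded in $\mathcal W^2$, and $(\mathcal{OP})$ has a solution.
\item[(ii)] Under the hypotheses and with the data of Theorem \ref{thm:const}, the control-to-state map is undefined at $\theta\equiv-\varepsilon$. Moreover, it is unbounded in $\mathcal W^2$ on the set of constant admissible controls at which it is defined.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) By Theorem \ref{thm:safe} the states are uniformly bounded, and hence bounded in $\mathcal W^2$. Along a subsequence of a minimizing sequence, the controls converge weakly in $L^2(S\times\Omega)$. The states converge weakly in $\mathcal W^2$ and, by the Aubin--Lions lemma, strongly in $L^2(S\times\Omega)$. The uniform bound lets us pass to the limit in \eqref{eq:m}--\eqref{eq:s}. By weak lower semicontinuity of the norm, the limit control is optimal.

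(ii) Let $\mathcal E$ be the set of $e\in[0,\varepsilon]$ for which $\theta\equiv-e$ has a state on $S$. It contains $0$ by Theorem \ref{thm:safe}, omits $\varepsilon$ by Theorem \ref{thm:const}, and is relatively open by Proposition \ref{prop:local}(iii). If the corresponding states were bounded in $\mathcal W^2$, they would be uniformly bounded by Proposition \ref{prop:local}(ii). The compactness argument above would then make $\mathcal E$ closed, which contradicts the connectedness of $[0,\varepsilon]$.
\end{proof}

By (ii), the {\em a priori} estimate of \cite[Theorem 1]{KM} cannot hold uniformly on $\mathcal U_{ad}$ in three dimensions, even for those states that exist. The existence theorem \cite[Theorem 3]{KM} does not extend as stated either, since the constraints $\theta_{min}=\theta_{max}=-\varepsilon$ leave no feasible pair. For $\alpha=0$, fixed $T$ and kernels satisfying (A4), the transition between (i) and (ii) takes place at amplitudes of order $\beta^{-3/2}$.

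\section{Outlook on possible extensions}

Several questions are not settled here. For $\alpha>0$ the critical dose has order $\beta^{-3/2}$, but we locate the critical constant feed rate only between the orders $\beta^{-3/2}$ and $\beta^{-3/5}$, the latter under (A4). Theorem \ref{thm:safe} does not cover controls that remove solvent. These can make $s$ negative, and then the Riemann invariants need not be real. Our examples use evenness to fix the bottom of the well, and we have not shown that blow-up survives asymmetric perturbations. Boundary controls are not treated.

The blow-up described here involves negative polymer concentrations, so it signals a limitation of the additive control and should not be read as a physical effect. This suggests two ways to pose a three-dimensional design problem. One is to restrict the control to feeds and add the convex dose constraint of Theorem \ref{thm:safe}, under which the proof of Corollary \ref{cor}(i) works for any amplitude. The other is to set $\theta=0$ and control a bounded evaporation rate $\alpha(t,x)\ge0$. The proof of Lemma \ref{lem:basic} shows that physical data then remain physical.

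\end{document}
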